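# COMPUTING THE NUCLEOLUS IN THE SPACE OF A FEW TABLEAU ENTRIES

Claude

*Autonomous unpublished manuscript*

This paper shows that the nucleolus of an $n$-person game with a nonempty imputation set and integer values of $L$ bits can be computed exactly with $\mathcal O(n\log n+L)$ bits of working storage, the game itself being read-only. This is the usual bound on the length of a single entry of a simplex tableau. For $L=\mathcal O(n\log n)$ it is nearly logarithmic in the size of the game. The running time is $2^{\mathcal O(n\log n+L)}$. We also show that the prolonged simplex algorithm of Potters et al. (1996) can need $2^{n-4\sqrt n}$ pivots, whatever the pivot rule.

*Key words.* TU-game, nucleolus, space complexity, simplex method.

**1. Introduction.** The Shapley value of a player can be found by reading through the coalition values while keeping one running sum. The nucleolus of Schmeidler (1969) seems to be of a different nature. It is found by a series of linear programs, and each program has to be told what its predecessors have settled. We ask how much really has to be remembered.

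Kohlberg (1972), Owen (1974) and Puerto and Perea (2013) replace the series by one very large program. The prolonged simplex algorithm of Potters, Reijnierse and Ansing (1996) solves at most $n-1$ programs in one tableau and stores $(n+1)(2^n-1)$ coefficients, about as many as Dragan (1981) and Solymosi (1993). This amount becomes polynomial in $n$ if constraints are generated only when they are needed. Later methods carry an allocation and the span of the settled coalitions from one stage to the next; see Benedek et al. (2021) for general games, and Könemann and Toth (2020) and Lu et al. (2026) for structured ones. Reijnierse and Potters (1998) show that at most $2(n-1)$ coalitions determine the nucleolus, so one may also search through all such collections.

All general methods known to us keep at least an allocation, or on the order of $n$ coalitions, in memory. Writing down $n$ coalitions takes $n^2$ bits, and we know of no storage bound below this order.

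Our algorithm stores neither an allocation nor a basis. If the coalition values are integers of $L$ bits, it works with a *constant* number of integers of $\mathcal O(n\log n+L)$ bits, and prints the nucleolus one coordinate at a time. For a game with $M=2^n$ values of $\mathcal O(n\log n)$ bits, the storage is $\mathcal O(\log M\log\log M)$. The address of one coalition already takes $\log M$ bits. The method applies to the general nucleolus of Maschler, Potters and Tijs (1992) with integer data, and hence to linear programming. The price is a running time of $2^{\mathcal O(n\log n+L)}$, so we do not propose it for practical use.

There are two main steps. First we make the nucleolus a vertex of one polyhedron with at most $2n$ variables and small coefficients. Where Puerto and Perea use the sum of the $k$ largest excesses, we use the largest total excess of $k$ *linearly independent* coalitions. Then we represent a vertex by one inequality, namely the sum of the inequalities in a basis. That short representations exist is not surprising: a core has at most $n!$ vertices (Derks and Kuipers 2002). What matters is that ours can be decoded within the same storage.

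The decoding uses two known tools. One is the Cauchy–Binet generating function for independent sets (Barahona and Pulleyblank 1987, Berstein et al. 2008). The other is the extraction of a coefficient in small space (Kane 2010, Lokshtanov and Nederlof 2010).

Potters et al. also left open whether the simplex method has a better worst case on their programs than on general ones. We construct, for every $n\ge10$, a game on which their algorithm makes at least $2^{n-4\sqrt n}$ pivots under every pivot rule.

The paper is organized as follows. Section 2 contains the definitions. In §3 we derive the algorithm, and in §4 we prove the storage bound. Section 5 treats a 3-person game. The bound on the number of pivots is proved in §6, and we close with some comments.

**2. Preliminaries.** Let $(N,v)$ be a TU-game with $n\ge2$ players. We write $x(S)=\sum_{i\in S}x_i$, and $e_S$ is the indicator vector of $S$. An *imputation* is a vector $x$ with $x(N)=v(N)$ and $x_i\ge v(i)$ for all $i$. The *excess* of $S$ is $E_S(x)=v(S)-x(S)$.

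It is convenient to treat excesses and constraints alike. A *row* in dimension $d$ is a pair $r=(a,w)\in\mathbb Z^d\times\mathbb Z$, with *coefficients* $a$ and *constant* $w$. Its excess at $z\in\mathbb R^d$ is
$$E_r(z)=w-a\cdot z.$$
Note that $E_{r+r'}=E_r+E_{r'}$. A point $z$ *satisfies* $r$ if $E_r(z)\le0$, and $r$ is *tight* at $z$ if $E_r(z)=0$. Independence and rank of rows always refer to their coefficient vectors.

Let $\mathcal P$ and $\mathcal E$ be finite lists of rows in dimension $n$, where $\mathcal E$ has rank $\rho\ge1$. Let $\Pi$ be the polyhedron of points that satisfy all rows of $\mathcal P$. The *general nucleolus* $\mathrm{Nu}=\mathrm{Nu}(\Pi,\mathcal E)$ consists of the points of $\Pi$ at which the excesses of the rows of $\mathcal E$, sorted in weakly decreasing order, are lexicographically minimal.

If $\Pi$ is a nonempty imputation set and $\mathcal E$ consists of the rows $(e_S,v(S))$ with $S\ne\emptyset,N$, this is the nucleolus. If $\Pi$ is the hyperplane $x(N)=v(N)$, it is the prenucleolus. Both are well known to consist of one point.

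The whole algorithm is built from one operation on lists.

DEFINITION. For a list of rows $\mathcal L$ and $k\ge1$, the set $\Sigma_k(\mathcal L)$ consists of all sums of $k$ independent rows of $\mathcal L$.

In particular, $\mathcal L$ has rank at least $k$ if and only if $\Sigma_k(\mathcal L)\neq\emptyset$.

Storage is counted in bits, on a deterministic Turing machine with a read-only input tape and a write-only output tape. Arithmetic on $b$-bit integers takes $\mathcal O(b)$ bits. If one procedure calls another, their storage adds up, but successive calls reuse the same storage.

**3. The transformation into a vertex search.** For $1\le k\le\rho$ define
$$F_k(x)=\max\{E_r(x)\mid r\in\Sigma_k(\mathcal E)\},$$
and put $F=(F_1,\dots,F_\rho)$. These values are attained by the greedy algorithm (Edmonds 1971). Scan $\mathcal E$ in order of weakly decreasing excess at $x$, with ties broken arbitrarily, and keep each row that is independent of those already kept. Then, for every $k$, the first $k$ rows kept have total excess $F_k(x)$.

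LEMMA 1. *If $\mathrm{Nu}\ne\emptyset$, then $\mathrm{Nu}$ is the set of points at which $F$ attains its lexicographic minimum over $\Pi$.*

PROOF. Let $\nu\in\mathrm{Nu}$ and $x\in\Pi$. Call a row $(a,w)$ of $\mathcal E$ *moving* if $a\cdot(x-\nu)\ne0$. If no row is moving, then $x\in\mathrm{Nu}$ and $F(x)=F(\nu)$. It suffices to prove that otherwise $F(x)$ is lexicographically larger than $F(\nu)$.

Let $\tau$ be the largest excess at $\nu$ of a moving row. There is a moving row $r^*$ with
$$E_{r^*}(\nu)=\tau<E_{r^*}(x).$$
Indeed, suppose not. For small $\varepsilon>0$, all moving rows then have excess below $\tau$ at $\nu+\varepsilon(x-\nu)\in\Pi$, while the other rows keep their excess. This improves on $\nu$, a contradiction.

The rows with excess above $\tau$ at $\nu$ are not moving. Let $h\ge0$ be their rank. Their coefficient vectors are orthogonal to $x-\nu$ and that of $r^*$ is not, so it lies outside their span.

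Run the greedy algorithm at $\nu$, scanning $r^*$ first among the rows with excess $\tau$. It keeps $h$ nonmoving rows and then $r^*$. Evaluating these same rows at $x$ gives
$$F_k(x)\ge F_k(\nu)\quad(k\le h),\qquad F_{h+1}(x)>F_{h+1}(\nu).\qquad\square$$

Put $d=n+\rho\le 2n$ and consider the polyhedron
$$Q=\{(x,t)\in\mathbb R^n\times\mathbb R^\rho\mid x\in\Pi,\ t_k\ge F_k(x)\text{ for all }k\}.$$
It is described by the inequalities
$$
\begin{aligned}
a\cdot x&\ge w &&\big((a,w)\in\mathcal P\big),\\
a\cdot x+t_k&\ge w &&\big((a,w)\in\Sigma_k(\mathcal E),\ 1\le k\le\rho\big).
\end{aligned}\tag{1}
$$
Let $\mathcal R$ be the set of the corresponding rows in dimension $d$, listed in lexicographic order.

LEMMA 2. *Suppose that $\mathrm{Nu}$ is nonempty and bounded. Then $Q$ has a vertex. If $(x,t)$ has the lexicographically smallest $t$ among the vertices of $Q$, then $x\in\mathrm{Nu}$.*

PROOF. Take $\nu\in\mathrm{Nu}$. By Lemma 1, the points of $Q$ with lexicographically smallest $t$ form the set $\mathrm{Nu}\times\{F(\nu)\}$. This set arises by minimizing $t_1,\dots,t_\rho$ in turn, so it is a face of $Q$. Being nonempty and bounded, it contains a vertex. Both assertions follow. $\square$

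We have to search through the vertices of $Q$ without writing down a vertex or a basis. For this purpose we introduce

DEFINITION. A *name* is an element $\sigma$ of $\Sigma_d(\mathcal R)$. Its *summands* form the sublist
$$\mathcal T(\sigma)=\{r\in\mathcal R\mid \sigma-r\in\Sigma_{d-1}(\mathcal R)\}.$$

A name is the sum of $d$ independent rows, and each of these is a summand. Hence $\mathcal T(\sigma)$ has rank $d$. Let $\mathcal B(\sigma)$ consist of the $d$ rows obtained by scanning $\mathcal T(\sigma)$ in order and keeping each row that increases the rank. Let
$$z(\sigma)=(x(\sigma),t(\sigma))$$
be the unique point at which all rows of $\mathcal B(\sigma)$ are tight.

LEMMA 3. *The vertices of $Q$ are exactly the points $z(\sigma)$ that lie in $Q$.*

PROOF. A point $z(\sigma)\in Q$ has $d$ independent tight rows, so it is a vertex.

Conversely, let $z$ be a vertex, and let $\sigma$ be the sum of $d$ independent rows that are tight at $z$. Then $E_\sigma(z)=0$. If $r\in\mathcal T(\sigma)$, we can write $\sigma=r+r_2+\dots+r_d$ with all terms in $\mathcal R$. The excesses of these terms at $z$ are nonpositive and add up to zero. So $r$ is tight at $z$. In particular all rows of $\mathcal B(\sigma)$ are tight at $z$, and $z(\sigma)=z$. $\square$

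Notice that $\mathcal B(\sigma)$ need not be the basis from which $\sigma$ was formed, and that no nondegeneracy assumption is needed. We arrive at the following algorithm.

**Initialization.** Find $\rho$, the largest $k$ with $\Sigma_k(\mathcal E)\ne\emptyset$. Leave $\sigma^*$ undefined.

**for** each $\sigma\in\Sigma_d(\mathcal R)$ **do**

(a) Test whether $z(\sigma)$ satisfies all rows of $\mathcal R$.

(b) If it does, and if $\sigma^*$ is undefined or $t(\sigma)$ is lexicographically smaller than $t(\sigma^*)$, put $\sigma^*\leftarrow\sigma$.

**Output.** Print the coordinates of $x(\sigma^*)$.

**4. Performance of the algorithm.** Suppose that $\mathcal P$ and $\mathcal E$ have $m$ rows together. Let all coefficients be at most $\Delta$, and all constants less than $2^L$, in absolute value. Put
$$s=n\log(n\Delta)+L+\log m.$$

THEOREM 1. *If $\mathrm{Nu}(\Pi,\mathcal E)$ is nonempty and bounded, the algorithm prints a point of it exactly. It can be carried out with $\mathcal O(s)$ bits of storage, in time $2^{\mathcal O(s)}$.*

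The difficulty is that none of $\mathcal R$, $\mathcal T(\sigma)$, $\mathcal B(\sigma)$ and $z(\sigma)$ need fit into this storage. Their entries are recomputed whenever they are wanted, and we must check that the recomputations are nested only a constant number of levels deep.

Put $A=n\Delta$ and $W=n2^L$. Call a row *small* if its dimension is at most $2n$, its coefficients lie in $[-A,A]$, and its constant lies in $[-W,W]$. The rows of $\mathcal E$ and $\mathcal R$ are small. A small row, or a sum of at most $2n$ of them, takes $\mathcal O(s)$ bits. In particular, $\mathcal R$ has at most $2^{\mathcal O(s)}$ rows.

We say that a list *can be generated* if a procedure with $\mathcal O(s)$ bits of storage produces its rows one after another. The procedure may read the input and $\mathcal O(s)$ bits of parameters.

CLAIM 1. *Let $\mathcal L$ be a list of at most $2^{\mathcal O(s)}$ small rows in dimension $\ell$ that can be generated, and let $1\le k\le\ell$. Then membership in $\Sigma_k(\mathcal L)$ can be decided with $\mathcal O(s)$ bits, and $\Sigma_k(\mathcal L)$ can be generated.*

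PROOF. We need only consider rows $\sigma=(\alpha,\omega)$ with $|\alpha_i|\le kA$ and $|\omega|\le kW$. We can run through all of these, so the second assertion follows from the first.

Put $\beta=2\ell A+1$ and give a small row the code
$$\kappa(a,w)=\sum_{i=1}^{\ell}(a_i+A)\beta^{i-1}+(w+W)\beta^\ell .$$
When $k$ codes are added in base $\beta$, the lowest $\ell$ digits produce no carry. Hence $k$ rows have sum $\sigma$ if and only if their codes have sum
$$e=\sum_{i=1}^{\ell}(\alpha_i+kA)\beta^{i-1}+(\omega+kW)\beta^\ell .$$

Consider the following $\ell\times\ell$ matrix and the sum of its principal minors of order $k$:
$$G(X)=\sum_{(a,w)\in\mathcal L}X^{\kappa(a,w)}\,aa^{\mathsf T},\qquad P(X)=\sum_{|J|=k}\det G(X)_{J,J}.$$
Let $H$ be the matrix whose columns are the coefficient vectors of $\mathcal L$. For a set $I$ of positions in $\mathcal L$, let $\kappa(I)$ be the sum of the codes of those rows. The Cauchy–Binet formula gives
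$$P(X)=\sum_{|I|=k}\Big(\sum_{|J|=k}(\det H_{J,I})^2\Big)X^{\kappa(I)} .$$
The inner sum is positive if the rows in $I$ are independent, and zero otherwise. So $\sigma\in\Sigma_k(\mathcal L)$ if and only if the coefficient $c_e$ of $X^e$ in $P$ is nonzero.

Both $e$ and the degree of $P$ are less than $(2\ell W+1)\beta^\ell$. The coefficients of $P$ are at most $|\mathcal L|^k\,2^\ell(k!A^k)^2$. We can therefore fix an integer $B=2^{\mathcal O(s)}$ such that $e$ and the degree are less than $B$, and $0\le c_e<2^B$.

Let $p>B$ be a prime. Modulo $p$, the sum $\sum_{\xi=1}^{p-1}\xi^j$ equals $-1$ if $p-1$ divides $j$, and $0$ otherwise. Consequently
$$c_e\equiv-\sum_{\xi=1}^{p-1}\xi^{\,p-1-e}P(\xi)\pmod p.\tag{2}$$
A positive integer below $2^B$ has fewer than $B$ prime divisors. So $c_e\ne0$ if and only if the right side of (2) is nonzero modulo $p$ for one of the first $B$ primes above $B$. These are among the first $2B$ primes. By Chebyshev's bound they have $\mathcal O(s)$ bits, and we find them one at a time by trial division.

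It remains to evaluate (2). We expand each determinant as a signed sum over permutations. We store $p$, $\xi$, the set $J$, one permutation of $J$, a running sum and a running product. The permutation takes $\mathcal O(n\log n)$ bits. Whenever an entry of $G(\xi)$ is needed, we generate $\mathcal L$ and accumulate that entry modulo $p$. All this takes $\mathcal O(s)$ bits. $\square$

By Cramer's rule for the rows of $\mathcal B(\sigma)$, we have $z(\sigma)_i=D_i(\sigma)/D_0(\sigma)$, where $D_0(\sigma),\dots,D_d(\sigma)$ are integer determinants.

CLAIM 2. *The list $\mathcal R$ can be generated. Given a name $\sigma$ and an index $i$, the integer $D_i(\sigma)$ can be computed and stored with $\mathcal O(s)$ bits.*

PROOF. To generate $\mathcal R$, run through the small rows of dimension $d$ in lexicographic order and test each for occurrence in (1). This requires a scan of $\mathcal P$, or Claim 1 for $\mathcal E$.

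Next apply Claim 1 to $\mathcal R$. It decides whether $\sigma-r\in\Sigma_{d-1}(\mathcal R)$. Hence $\mathcal T(\sigma)$ can be generated, and so can its initial segment of any given length.

Apply Claim 1 a third time, to these initial segments. It decides whether a segment has rank at least $j$. The $j$th row of $\mathcal B(\sigma)$ is the last row of the shortest such segment. So any entry of $\mathcal B(\sigma)$ can be found with $\mathcal O(s)$ bits.

Finally, expand $D_i(\sigma)$ as a signed sum over permutations, fetching the entries one at a time. All partial sums and products are at most $d!A^dW$ in absolute value, and thus have $\mathcal O(s)$ bits. Claim 1 has been nested three times, so the total storage is $\mathcal O(s)$. $\square$

PROOF OF THEOREM 1. The output is correct by Lemmas 2 and 3. By Claims 1 and 2 we can find $\rho$ and generate the names. The main loop keeps the two names $\sigma$ and $\sigma^*$.

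In step (a) we generate $\mathcal R$. For each row $(a,w)$ we accumulate the integer
$$\sum_{i=1}^d a_iD_i(\sigma)-wD_0(\sigma)$$
and check that its product with $D_0(\sigma)$ is nonnegative. In step (b) we compare one pair of coordinates at a time, as fractions of $\mathcal O(s)$-bit integers. The output is also produced one fraction at a time.

So $\mathcal O(s)$ bits suffice. The input has length at most $2^{\mathcal O(s)}$, and hence the machine has $2^{\mathcal O(s)}$ configurations. As it halts, this bounds the time. $\square$

For a game we have $\Delta=1$ and $m\le2^n+n$. This gives the result announced in the introduction.

COROLLARY 1. *Let $v$ be an $n$-person game with integer values less than $2^L$ in absolute value. Its prenucleolus can be computed exactly with $\mathcal O(n\log n+L)$ bits of storage. If the imputation set is nonempty, so can its nucleolus.*

When there are enough symmetric players, the storage is logarithmic even in the size of the compressed table.

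COROLLARY 2. *Fix $\varepsilon>0$. Consider games with a nonempty imputation set and $n\ge2$ types of players, each type consisting of $\Delta\ge n^\varepsilon$ symmetric players. Suppose the game is given as a table on $\{0,\dots,\Delta\}^n$ with integer entries of $\mathcal O(n\log\Delta)$ bits. Then the nucleolus can be computed in logarithmic space and polynomial time.*

PROOF. The nucleolus treats symmetric players equally. It is therefore the general nucleolus over the symmetric imputations, with one variable for each type. Repeated rows do not affect $F$, so by Lemma 1 we need only one row for each entry of the table. The coefficients are at most $\Delta$. Hence $s=\mathcal O(n\log\Delta)$, which is logarithmic in the size of the table. $\square$

**5. An example of the algorithm.** Let $N=\{1,2,3\}$, $v(N)=10$, $v(12)=8$, $v(13)=4$, $v(23)=1$ and $v(i)=0$ for all $i$. The nucleolus is $\nu=(6,3,1)$. Coalitions $12$ and $3$ have excess $-1$. Coalitions $13$, $23$ and $2$ have excess $-3$, and coalition $1$ has excess $-6$. So $F(\nu)=(-1,-2,-5)$.

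Here $d=6$. The following rows of (1) are independent and tight at $(\nu,F(\nu))$.

| origin | $x_1$ | $x_2$ | $x_3$ | $t_1$ | $t_2$ | $t_3$ | $w$ |
|---|---|---|---|---|---|---|---|
| $\mathcal P$ | 1 | 1 | 1 | 0 | 0 | 0 | 10 |
| $12$ | 1 | 1 | 0 | 1 | 0 | 0 | 8 |
| $3$ | 0 | 0 | 1 | 1 | 0 | 0 | 0 |
| $12,\ 3$ | 1 | 1 | 1 | 0 | 1 | 0 | 8 |
| $12,\ 3,\ 13$ | 2 | 1 | 2 | 0 | 0 | 1 | 12 |
| $12,\ 3,\ 2$ | 1 | 2 | 1 | 0 | 0 | 1 | 8 |

The algorithm never holds this table. In its loop it meets the sum of the six rows, which is the name
$$6x_1+6x_2+6x_3+2t_1+t_2+2t_3\ge46.$$
This inequality does not even distinguish between the players. Yet every way of writing it as a sum of six rows of (1) uses only rows that are tight at $(\nu,F(\nu))$, and these rows determine the payoffs $6$, $3$ and $1$.

**6. The number of pivots in the prolonged simplex algorithm.** We recall what we need about the algorithm of Potters et al. (1996, §3). It maintains a polytope $\Pi$, a collection $\mathcal S$ of coalitions and a number $c$. Initially these are the imputation set, all proper nonempty coalitions, and the largest value of such a coalition. Each program maximizes $t$ over
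$$\{(x,t)\mid x\in\Pi,\ 0\le t\le c-E_S(x)\text{ for all }S\in\mathcal S\}.\tag{3}$$
It starts at a vertex of $\Pi$ with $t=0$. Each pivot either leaves the current vertex of (3) unchanged or moves along one edge.

After a program, $\Pi$ is replaced by the set of optimal $x$, and $c$ is lowered by the optimal $t$. Then some coalitions whose excess is constant on the new $\Pi$ are removed from $\mathcal S$. At the end $\Pi$ is the nucleolus.

THEOREM 2. *For every $n\ge10$ there is a zero-normalized $n$-person game, with nonnegative integer values of $\mathcal O(n)$ bits, on which the prolonged simplex algorithm makes at least $2^{n-4\sqrt n}$ pivots under every pivot rule and from every initial vertex.*

We shall let the first program reduce $\Pi$ to a segment on which the excesses have very many different slopes.

Put $q=\lfloor\sqrt{n-1}\rfloor-1\ge2$. For $0\le\alpha,\beta<q$ let
$$R_\alpha=\sum_{j=0}^{q-1}2^{\alpha q+j},\qquad K_\beta=\sum_{j=0}^{q-1}2^{jq+\beta}.$$
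We give the players weights $u_i$ as follows:

(i) the *digit players* $j=0,\dots,q^2$ have weights $2^j$;

(ii) $2q$ *auxiliary players* have weights $-R_\alpha$ and $-K_\beta$;

(iii) one player has weight $-1$;

(iv) any remaining players have weight $0$.

The first three groups contain $(q+1)^2+1\le n$ players, and $u(N)=0$. Call a coalition $S$ *neutral* if $2\le|S|\le n-2$ and $u(S)=0$. The complement of a neutral coalition is neutral.

CLAIM 3. *If $y(S)=0$ for all neutral coalitions $S$, then $y$ is a multiple of $u$.*

PROOF. For $0<b<2^{q^2+1}$, let $[b]$ be the set of digit players in the binary expansion of $b$. Each of $[R_\alpha]$ and $[K_\beta]$ becomes neutral when its auxiliary player is added. The set $[R_\alpha+K_\beta]$ becomes neutral when both are added. Therefore
$$0=y([R_\alpha])+y([K_\beta])-y([R_\alpha+K_\beta])=\sum_{j=0}^{q^2-1}\gamma_j(2y_j-y_{j+1}),$$
where $\gamma_j\in\{0,1\}$ is the carry out of position $j$ in the addition of $R_\alpha$ and $K_\beta$.

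The first carry occurs at position $\alpha q+\beta$, the only position where both numbers have a one. This position takes all values $0,\dots,q^2-1$. Downward induction gives $y_{j+1}=2y_j$ for all these $j$. So $y$ agrees with $y_0u$ on the digit players, and hence on the auxiliary players.

A player of weight $0$ can be added to any of the neutral coalitions just used, and the result is neutral. So $y$ vanishes on these players. Finally $y(N)=0$, since $N$ is the disjoint union of two neutral coalitions. This determines the last coordinate. $\square$

PROOF OF THEOREM 2. Put $U=\sum_i|u_i|$ and $C=4U^3$. Define
$$
v(S)=\begin{cases}
Cn&\text{if }S=N,\\
C|S|+U^2&\text{if $S$ is neutral},\\
C|S|-u(S)^2&\text{if }2\le|S|\le n-2\text{ and }u(S)\ne0,\\
0&\text{otherwise.}
\end{cases}
$$
These values are nonnegative integers of $\mathcal O(n)$ bits.

Let $J$ be the set of numbers $u(S)$ occurring in the third case. Then $J=-J$, and $|j|<U$ for $j\in J$. The set $J$ contains every positive integer below $2^{q^2+1}$ that is not a power of two. So it has at least $2^{q^2}$ elements of each sign.

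Consider the line $x^\lambda=(C,\dots,C)+\lambda u$. On this line the neutral coalitions have excess $U^2$, and the largest excess in the third case is
$$f(\lambda)=\max_{j\in J}(-j^2-\lambda j)>-U^2 .$$
At $\lambda=-2j$ the maximum is attained by $j$ alone, and equals $j^2<U^2$. Hence
$$\Gamma=\{x^\lambda\mid f(\lambda)\le U^2\}$$
is a segment on which every $j\in J$ contributes a linear piece of $f$.

On $\Gamma$ we have $|\lambda|\le2U^2$, so $x^\lambda_i\ge2U^3$ for all $i$. Thus $\Gamma$ consists of imputations, and on $\Gamma$ the nonempty coalitions of the fourth case have excess below $f(\lambda)$.

At any imputation, the excesses of a neutral coalition and its complement add up to $2U^2$. So the largest excess is at least $U^2$. By Claim 3, equality holds exactly on $\Gamma$. The first program therefore ends with $\Pi=\Gamma$ and $c=U^2$.

As long as $\Pi=\Gamma$, all coalitions of the third case remain in $\mathcal S$, because their excesses are not constant. They force $t=0$ at the endpoints of $\Gamma$. So a program that leaves $\Pi=\Gamma$ unchanged has optimal value $0$ and leaves $c$ unchanged too.

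Consider the first program that shrinks $\Gamma$. Its optimal value is positive, so $\mathcal S$ no longer contains a neutral coalition. Its feasible set (3) is the polygon
$$\{(\lambda,t)\mid 0\le t\le U^2-f(\lambda)\}.$$
The program starts at one of the two corners with $t=0$. The upper boundary has an edge of slope $j$ for every $j\in J$, and the optimal vertex separates the positive slopes from the negative ones. Every edge path from a starting corner to the optimum therefore has at least $2^{q^2}$ edges. Since $q>\sqrt{n-1}-2$, we have $q^2>n-4\sqrt n$. $\square$

**7. Final comments.**

*Other polyhedra.* Lemma 3 and the computation of $D_i(\sigma)$ use nothing about $\mathcal R$ except that it is a set of small rows that can be generated. Applied to the rows of $\mathcal P$, with $d=n$, they list all vertices of $\Pi$, possibly with repetitions, using $\mathcal O(s)$ bits. In particular, $\mathcal O(n\log n+L)$ bits suffice to decide whether a game with $L$-bit integer values has a nonempty core, and to list the extreme points of the core.

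*What remains open.* We have not shown that the nucleolus of an arbitrary game can be computed in logarithmic space. Even for games with values $0$ and $1$, a factor $\log n$ separates Corollary 1 from that statement, and our time bound $n^{\mathcal O(n)}$ is not polynomial in $2^n$. Moreover, our storage bound is $o(n^2)$ only when $L=o(n^2)$. We do not know whether the term $L$ can be replaced by $\log L$.

**References**

Barahona, F. and W. R. Pulleyblank (1987). Exact arborescences, matchings and cycles. *Discrete Appl. Math.* **16** 91–99.

Benedek, M., J. Fliege and T.-D. Nguyen (2021). Finding and verifying the nucleolus of cooperative games. *Math. Programming* **190** 135–170.

Berstein, Y., J. Lee, H. Maruri-Aguilar, S. Onn, E. Riccomagno, R. Weismantel and H. Wynn (2008). Nonlinear matroid optimization and experimental design. *SIAM J. Discrete Math.* **22** 901–919.

Derks, J. and J. Kuipers (2002). On the number of extreme points of the core of a transferable utility game. In P. Borm and H. Peters, eds., *Chapters in Game Theory*. Kluwer.

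Dragan, I. (1981). A procedure for finding the nucleolus of a cooperative $n$ person game. *Z. Oper. Res.* **25** 119–131.

Edmonds, J. (1971). Matroids and the greedy algorithm. *Math. Programming* **1** 127–136.

Kane, D. M. (2010). Unary subset-sum is in logspace. arXiv:1012.1336.

Kohlberg, E. (1972). The nucleolus as a solution of a minimization problem. *SIAM J. Appl. Math.* **23** 34–39.

Könemann, J. and J. Toth (2020). A general framework for computing the nucleolus via dynamic programming. arXiv:2005.10853.

Lokshtanov, D. and J. Nederlof (2010). Saving space by algebraization. *Proc. 42nd ACM Symposium on Theory of Computing* 321–330.

Lu, T., H. Xiao and Q. Fang (2026). Flow games with public arcs: the least core and the nucleolus. arXiv:2606.23288.

Maschler, M., J. Potters and S. Tijs (1992). The general nucleolus and the reduced game property. *Internat. J. Game Theory* **21** 83–106.

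Owen, G. (1974). A note on the nucleolus. *Internat. J. Game Theory* **3** 101–103.

Potters, J. A. M., J. H. Reijnierse and M. Ansing (1996). Computing the nucleolus by solving a prolonged simplex algorithm. *Math. Oper. Res.* **21** 757–768.

Puerto, J. and F. Perea (2013). Finding the nucleolus of any $n$-person cooperative game by a single linear program. *Comput. Oper. Res.* **40** 2308–2313.

Reijnierse, H. and J. Potters (1998). The $\mathcal B$-nucleolus of TU-games. *Games Econom. Behav.* **24** 77–96.

Schmeidler, D. (1969). The nucleolus of a characteristic function game. *SIAM J. Appl. Math.* **17** 1163–1170.

Solymosi, T. (1993). *On computing the nucleolus of cooperative games*. Ph.D. Thesis, University of Illinois at Chicago.
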